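# Base and Pair Working Sets for Support Vector Regression: Explicit Bounds and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition method for support vector regression may optimize over the selected variables (the base set) or over these variables and their partners (the pair set). Liao, Lin, and Lin proved that the partners eventually bring no improvement along a run of the base approach, provided that the run converges and its limit satisfies an extra condition. We remove both assumptions and make the statement quantitative. With $l$ data points, feature diameter $D$, and $\theta=CD^2/\epsilon$, the partners help in only $O(l+l^3\theta)$ iterations, and never after iteration $O(l+l^4\theta^2)$. This holds for every positive semidefinite kernel and every working set size, and both exponents of $\theta$ are optimal. We also find the exact violation threshold below which the partners cannot help. Finally, we show that the pair approach, whose convergence those authors assumed, can converge to a non-optimal point.

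## 1 Introduction

Let $x_1,\ldots,x_l$, $l\ge2$, be training inputs with real targets $z_1,\ldots,z_l$, and let $\phi$ map the inputs into a Hilbert space. For $C>0$ and $\epsilon>0$, support vector regression (SVR) is trained by solving (Vapnik 1998)

$$
\begin{aligned}
\min\quad&\tfrac12(\alpha-\alpha^*)^TQ(\alpha-\alpha^*)+\epsilon\sum_{i=1}^l(\alpha_i+\alpha_i^*)+\sum_{i=1}^lz_i(\alpha_i-\alpha_i^*)\\
&\sum_{i=1}^l(\alpha_i-\alpha_i^*)=0,\qquad 0\le\alpha_i,\alpha_i^*\le C,
\end{aligned}\tag{1.1}
$$

where $Q_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$. We call $\alpha_i$ and $\alpha_i^*$ partners.

Each iteration of a decomposition method selects a *base set* of at most $q$ variables that most violate the Karush-Kuhn-Tucker (KKT) condition. The *base approach* minimizes over these variables only, as in (Collobert and Bengio 2001). The *pair approach* adds their partners and minimizes over the resulting *pair set*, an idea used in (Shevade et al. 2000; Laskov 2002). Adapting a term of Liao, Lin, and Lin (2002), we call an iteration a *jump* if the pair sub-problem has a strictly smaller minimum than the base sub-problem.

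Liao et al. (2002) proved two results on jumps. For $q=2$, there is no jump when the KKT violation is at most $2\epsilon$ (their Theorem 3.2). For general $q$, the base approach has finitely many jumps if its iterates converge to an optimal solution whose interval $[\hat m,\hat M]$ of KKT multipliers satisfies $\hat M\ne\hat m+2\epsilon$ (their Theorem 3.6). The second result, their main theorem, bounds neither the number of jumps nor the time of the last one. They also assumed, without proof, that the pair approach converges.

Let $D>0$ be an upper bound on all distances $\|\phi(x_i)-\phi(x_j)\|$, and put

$$\theta\equiv CD^2/\epsilon .$$

For the Gaussian kernel one can take $D^2=2$. We prove the following for every even $q$.

1. With no assumption on convergence or on the solution, the base approach has at most $18l+510\,l^3\theta$ jumps, and none at an iteration $k\ge14l+14000\,l^4\theta^2$. Neither exponent of $\theta$ can be lowered.
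2. Let $\kappa=(q/2-1)CD^2$. There is no jump when the violation is at most $2\epsilon-\kappa/4$ (if $\kappa\le4\epsilon$) or at most $4\epsilon^2/\kappa$ (if $\kappa\ge4\epsilon$). This threshold is exact.
3. There is a Gaussian kernel problem on which, starting from zero, the base approach reaches the optimum in seven iterations, while the pair approach jumps forever and converges to a non-optimal point.

Related work mostly concerns convergence of the base approach. Lin (2001) proved that limit points are optimal under a definiteness assumption on kernel submatrices, and Lin (2002b) studied the violation and the variables that settle at bounds. For $q=2$ no definiteness is needed (Keerthi and Gilbert 2002; Lin 2002a). List and Simon (2009) gave rates for suitably implemented steepest-descent methods, and She and Schmidt (2017) proved support vector identification under random selection. These results do not count jumps. A difficulty in doing so is that a step truncated at a bound may make arbitrarily little progress; see (Ramesh et al. 2023, Section 3.1). We handle such steps by a quantitative form of the counting argument of Lin (2001).

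For working sets of two pairs, Takahashi, Guo, and Nishi (2008) proved finite termination under their own prescription for solving the sub-problems. Our counterexample concerns exact minimization over the pair set, as defined by Liao et al.

Section 2 fixes the notation and the selection rule. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 discusses what remains open.

## 2 Working Set Selection

Write $i^*=i+l$ and use the signed variables

$$a_i=\alpha_i\in[0,C],\qquad a_{i^*}=-\alpha_i^*\in[-C,0].$$

Put $\beta_i=a_i+a_{i^*}$, $\phi_i=\phi_{i^*}=\phi(x_i)$, and $w=\sum_{t=1}^{2l}a_t\phi_t$. Then (1.1) minimizes

$$f(a)=\tfrac12\|w\|^2+\sum_{i=1}^l\big((z_i+\epsilon)a_i+(z_i-\epsilon)a_{i^*}\big)$$

subject to the bounds and $\sum_ta_t=0$. A feasible point is *complementary* if $a_ia_{i^*}=0$ for all $i$. Such a point is determined by $\beta$.

The *score* of index $t$ is $s_t=-\partial f/\partial a_t$. With $u_i=-z_i-\langle w,\phi_i\rangle$,

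$$s_i=u_i-\epsilon,\qquad s_{i^*}=u_i+\epsilon.\tag{2.1}$$

Let $I_{\rm up}$ be the set of indices whose variables are below their upper bounds, and $I_{\rm low}$ the set of those above their lower bounds. A feasible point is optimal for the sub-problem on a set $W$ if and only if some number $b$ satisfies

$$s_t\le b\quad(t\in W\cap I_{\rm up}),\qquad s_t\ge b\quad(t\in W\cap I_{\rm low}).\tag{2.2}$$

Define

$$m=\max_{t\in I_{\rm up}}s_t,\qquad M=\min_{t\in I_{\rm low}}s_t,\qquad V=m-M.$$

The point is optimal for (1.1) exactly when the *violation* $V$ is at most zero.

When $V>0$ we use the same rule as Liao et al., taken from (Joachims 1998; Keerthi et al. 2001). List $I_{\rm up}$ as $i_1,i_2,\ldots$ by decreasing score and $I_{\rm low}$ as $j_1,j_2,\ldots$ by increasing score. Take the largest $p\le q/2$ with $s_{i_p}>s_{j_p}$, and set

$$U=\{i_1,\ldots,i_p\},\qquad L=\{j_1,\ldots,j_p\},\qquad B=U\cup L.$$

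The base set $B$ satisfies

$$M\le s_t\le m\quad(t\in B),\tag{2.3}$$

$$s_r\le s_t\quad(t\in U,\ r\in I_{\rm up}\setminus U),\qquad s_r\ge s_t\quad(t\in L,\ r\in I_{\rm low}\setminus L).\tag{2.4}$$

A run starts at any complementary point $a^0$, for example zero. Iteration $k=0,1,\ldots$ replaces $a^k$ by an exact solution $a^{k+1}$ of its sub-problem. The run stops only at an optimal point, since a positive stopping tolerance would merely truncate it. In Sections 2 and 3, ties and non-unique solutions may be resolved arbitrarily.

Replacing $z$ by $-z$ and exchanging $\alpha$ with $\alpha^*$ negates the scores and exchanges the roles of $I_{\rm up}$ and $I_{\rm low}$. This is the symmetry used below.

The next fact is known (Lin 2001, Theorem 4.1; Liao et al. 2002), and we include its short proof.

**Lemma 2.1** *At a complementary point, every variable in the pair set but not in $B$ is zero. Both approaches preserve complementarity.*

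**Proof.** Suppose that $i\in B$ and $a_{i^*}<0$. Then $a_i=0$, so $i\in U$. Since $i^*\in I_{\rm up}$ and $s_{i^*}>s_i$, (2.4) gives $i^*\in U$. By symmetry, $i^*\in B$ and $a_i>0$ imply $i\in B$. This proves the first claim, so complementarity is preserved when only one partner is optimized. If both are optimized, a solution with $a_i>0>a_{i^*}$ would have $s_{i^*}\le s_i$ by (2.2), contrary to (2.1). ∎

## 3 Number of Iterations

We first study a single iteration and then a whole run. For feasible points $a$ and $a^+=a+d$, put $h=w^+-w$. Then $s_t^+=s_t-\langle h,\phi_t\rangle$, so

$$|(s_t^+-s_r^+)-(s_t-s_r)|\le D\|h\|\quad\text{for all }t,r.\tag{3.1}$$

Since $f$ is quadratic,

$$f(a)-f(a^+)=\sum_ts_td_t-\tfrac12\|h\|^2=\sum_ts_t^+d_t+\tfrac12\|h\|^2.\tag{3.2}$$

**Lemma 3.1** *Let $a$ be complementary with $V>0$, and let $a^+$ solve the base sub-problem with multiplier $b$. If the iteration is a jump, then $|s_r^+-b|>2\epsilon$ for some $r\in B$, and $V+D\|h\|>2\epsilon$.*

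**Proof.** Suppose that $|s_r^+-b|\le2\epsilon$ on $B$. By Lemma 2.1, an added index $i^*$ lies only in $I_{\rm low}$, and $s_{i^*}^+=s_i^++2\epsilon\ge b$. Likewise, an added index $i$ lies only in $I_{\rm up}$, and $s_i^+\le b$. Thus (2.2) holds on the pair set, and there is no jump.

As $V>0$, some variable increases and some variable decreases. By (2.2), $b$ lies between their new scores. Hence (2.3) and (3.1) give $|s_r^+-b|\le V+D\|h\|$ for all $r\in B$, which proves the second claim. ∎

Define

$$\kappa\equiv\Big(\frac q2-1\Big)CD^2,\qquad
\tau\equiv\begin{cases}2\epsilon-\kappa/4&\text{if }\kappa\le4\epsilon,\\ 4\epsilon^2/\kappa&\text{if }\kappa>4\epsilon.\end{cases}$$

The function

$$\Gamma(V)\equiv\max_{0\le X\le V}\big(V+\sqrt{\kappa X}-X\big)=
\begin{cases}\sqrt{\kappa V}&\text{if }V\le\kappa/4,\\ V+\kappa/4&\text{if }V\ge\kappa/4\end{cases}\tag{3.3}$$

is strictly increasing, and $\Gamma(\tau)=2\epsilon$.

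**Theorem 3.2** *An iteration at a complementary point with $V\le\tau$ is not a jump.*

**Proof.** Suppose that it is. By Lemma 3.1 and symmetry, we may assume that $b-s_r^+>2\epsilon$ for some $r\in B$. By (2.2), $c\equiv-d_r\ge0$. Let

$$P=\{t:d_t>0\},\qquad N=\{t\ne r:d_t<0\},\qquad A=\sum_{t\in N}|d_t|.$$

Then $\sum_{t\in P}d_t=A+c>0$. Since $|P|+|N|\le q-1$, one of these sets has at most $q/2-1$ elements. In either case $A\le(q/2-1)C$, so $AD^2\le\kappa$.

Let $\bar\phi_P$ and $\bar\phi_N$ be the means of the features in $P$ and $N$ with weights $|d_t|$. If $A=0$, set $\bar\phi_N=\bar\phi_P$. Then

$$h=A(\bar\phi_P-\bar\phi_N)-c(\phi_r-\bar\phi_P).$$

Put $X=\langle h,\bar\phi_P-\bar\phi_N\rangle$ and $Y=\langle h,\phi_r-\bar\phi_P\rangle$.

We have $s_t^+\ge b$ on $P$ and $s_t^+\le b$ on $N$. Averaging and using (2.3) gives $b\le m-\langle h,\bar\phi_P\rangle$ and, if $A>0$, $b\ge M-\langle h,\bar\phi_N\rangle$. Hence $X\le V$. This also holds when $A=0$, because then $X=0$. Since $s_r^+\ge M-\langle h,\phi_r\rangle$,

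$$2\epsilon<b-s_r^+\le V+Y.$$

As $V\le2\epsilon$, it follows that $Y>0$. Therefore $\|h\|^2=AX-cY\le AX$. Thus $X\ge0$ and

$$X+Y=\langle h,\phi_r-\bar\phi_N\rangle\le D\|h\|\le\sqrt{\kappa X}.$$

We obtain $2\epsilon<V+\sqrt{\kappa X}-X\le\Gamma(V)\le2\epsilon$, a contradiction. ∎

For $q=2$ this is the threshold $2\epsilon$ of Liao et al. The proof uses only distances between selected points, so the test can be evaluated from the kernel block of the sub-problem.

For the rest of this section, fix a run of the base approach and any optimal solution $\hat a$. We do not assume that the run converges to $\hat a$. Put

$$\Delta_k=f(a^k)-f(\hat a),\qquad\eta_k=D\|w^{k+1}-w^k\|.$$

If $a^+$ is optimal on a set containing the support of $d$, then $\sum_ts_t^+d_t=\sum_t(s_t^+-b)d_t\ge0$. So (3.2) gives

$$\eta_k^2\le2D^2(\Delta_k-\Delta_{k+1}),\qquad\|w^k-\hat w\|^2\le2\Delta_k.\tag{3.4}$$

The positive and negative parts of a difference of feasible points have the same total, which is at most $lC$. Applying this to $a^{k+1}-a^k$, and to $\hat a-a^k$ in the first identity of (3.2), gives

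$$\eta_k\le lCD^2,\qquad\Delta_k\le lCV_k.\tag{3.5}$$

The next lemma shows that the violation cannot stay large unless $w$ keeps moving.

**Lemma 3.3** *Let $\delta>0$ and $v_k=\min(V_k,\delta)$. Over any range of consecutive iterations,*

$$\sum_kv_k^2\le6l\delta^2+40l^2\sum_k\eta_k^2.\tag{3.6}$$

**Proof.** Let $\psi(v)=\min(\max(v,0),\delta)^2$, and define at each iterate

$$\Psi=\sum_{t\in I_{\rm up}}\psi(s_t-M)+\sum_{t\in I_{\rm low}}\psi(m-s_t).$$

By complementarity there are at most $3l$ terms, so $0\le\Psi\le3l\delta^2$.

Consider one iteration, omit $k$, and mark new quantities by $+$. Take $t\in I_{\rm up}^+$, and choose $r\in I_{\rm low}^+$ with $s_r^+=M^+$.

Suppose first that $t\in I_{\rm up}$. Since $r\in I_{\rm low}\cup B$, we have $s_r\ge M$, and (3.1) gives $s_t^+-M^+\le s_t-M+\eta$. The function $\sqrt\psi$ is nondecreasing and 1-Lipschitz, and $\psi(s_t-M)\le v^2$. So this term increases by at most $2v\eta+\eta^2$.

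Suppose next that $t\notin I_{\rm up}$. Then $t\in L$. If $r\in B$, (2.2) gives $s_t^+\le s_r^+$. Otherwise $r\in I_{\rm low}\setminus L$, so (2.4) and (3.1) give $s_t^+-s_r^+\le\eta$. In both cases the new term is at most $\eta^2$.

By symmetry the same estimates hold for the second sum.

If $V>\eta$, then $s_{i_1}^+>s_{j_1}^+$. By (2.2), $i_1$ leaves $I_{\rm up}$ or $j_1$ leaves $I_{\rm low}$, so a term equal to $v^2$ disappears. If $V\le\eta$, then $v^2-\eta^2\le0$. Thus the disappearing terms always total at least $v^2-\eta^2$, and

$$\Psi^+\le\Psi-v^2+\eta^2+3l(2v\eta+\eta^2)\le\Psi-\tfrac12v^2+20l^2\eta^2.$$

Here we used $6lv\eta\le v^2/2+18l^2\eta^2$ and $3l+1\le2l^2$. Summation gives (3.6). ∎

**Lemma 3.4** *For every $E>0$, at most $12l+428\,l^4C^2D^2/E$ iterations have $\Delta_k>E$.*

**Proof.** Let $E_0=9l^3C^2D^2$. Consider $T$ consecutive iterations with $\Delta_k>E_0$, and take $\delta=9l^2CD^2$. By (3.5), $v_k=\delta$ and $40l^2\eta_k^2\le\delta^2/2$. So (3.6) gives $T\le12l$.

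Next let $0<F\le E_0$, and consider $T$ consecutive iterations with $F<\Delta_k\le2F$. Take $\delta=F/(lC)$. Again $v_k=\delta$, and (3.4) gives $\sum\eta_k^2\le4D^2F$. Hence

$$T\le6l+160\,l^4C^2D^2/F\le214\,l^4C^2D^2/F.$$

Since $\Delta_k$ is nonincreasing, summing over the values $F=E,2E,4E,\ldots$ that do not exceed $E_0$ proves the lemma. ∎

The violation is not monotone, so to locate the last jump we must show that it stays small. The proof follows the idea of Lin (2001, 2002b) that variables whose optimal scores are far from the multiplier settle at bounds.

**Lemma 3.5** *If $\sigma>0$ and $2D^2\Delta_{k_0}\le\sigma^2$, then $V_k\le7\sigma$ for all $k\ge k_0+2l$.*

**Proof.** Let $\hat b$ be a multiplier at $\hat a$, and put $\zeta_t=\hat s_t-\hat b$. By (3.1) and (3.4),

$$|(s_t^k-s_r^k)-(\zeta_t-\zeta_r)|\le\sigma\qquad(k\ge k_0).\tag{3.7}$$

We make two observations for $k\ge k_0$.

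(a) *If some $t\in I_{\rm low}^k$ has $\zeta_t<0$, then some $r\in I_{\rm up}^k$ has $\zeta_r\ge0$.* Indeed, $\hat a_t$ is at its lower bound, so $a_t^k>\hat a_t$. Then $a_r^k<\hat a_r$ for some $r$. This index is in $I_{\rm up}^k$, and (2.2) at $\hat a$ gives $\zeta_r\ge0$.

(b) *An index $t$ with $\zeta_t<-\sigma$ cannot enter $I_{\rm low}$ in iteration $k$.* If it did, it would belong to $U$. By (a), some $r\in I_{\rm up}^{k+1}$ has $\zeta_r\ge0$. By (3.7), $s_r>s_t$ both before and after the iteration. This contradicts (2.2) if $r\in B$, and (2.4) if $r\notin B$.

Now suppose that $K\ge k_0+2l$ and that some $t\in I_{\rm low}^K$ has $\zeta_t<-3\sigma$. By (b), $t\in I_{\rm low}^k$ for $k_0\le k\le K$. Define

$$P=\{r:\zeta_r\ge-\sigma\},\qquad R=\{r:\zeta_r<-2\sigma\},\qquad n_k=|P\cap I_{\rm up}^k|+|R\cap I_{\rm low}^k|.$$

By (3.7), from time $k_0$ on, every score in $P$ exceeds every score in $R$.

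Consider an iteration $k_0\le k<K$. By (b), no index of $R$ enters $I_{\rm low}$. If some $r\in P$ entered $I_{\rm up}$, it would belong to $L$. Then $t\in L$ by (2.4), and $r,t$ would violate (2.2) after the iteration. So no index of $P$ enters $I_{\rm up}$.

By (a) and (3.7), $i_1\in P$. Since $s_{j_1}^k\le s_t^k$, (3.7) also gives $j_1\in R$. Hence, by (2.2), $i_1$ leaves $I_{\rm up}$ or $j_1$ leaves $I_{\rm low}$. Thus $n_{k+1}<n_k$.

As $n_{k_0}\le2l$, we get $n_K\le0$, although $n_K$ counts $t$. This contradiction shows that $\zeta_t\ge-3\sigma$ on $I_{\rm low}^K$. By symmetry, $\zeta_t\le3\sigma$ on $I_{\rm up}^K$. Now (3.7) gives $V_K\le7\sigma$. ∎

We can now prove the main result.

**Theorem 3.6** *For every positive semidefinite $Q$, all targets, every even $q$, and every complementary initial point, a run of the base approach has at most*

$$18l+510\,l^3\theta$$

*jumps. Moreover, at every iteration*

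$$k\ge14l+14000\,l^4\theta^2,$$

*each solution of the base sub-problem is optimal for the pair sub-problem.*

**Proof.** By Lemma 3.4, at most $12l+428\,l^3\theta$ iterations have $\Delta_k>lC\epsilon$. Over all remaining iterations, (3.4) gives $\sum\eta_k^2\le2l\theta\epsilon^2$. Lemma 3.3 with $\delta=\epsilon$ then gives

$$\sum(v_k^2+\eta_k^2)\le(6l+82\,l^3\theta)\epsilon^2.$$

By Lemma 3.1, a jump has $V_k>\epsilon$ or $\eta_k>\epsilon$, so it contributes at least $\epsilon^2$ to this sum. This proves the first bound.

For the second, take $\sigma=\epsilon/4$ and $E=\epsilon^2/(32D^2)$. By Lemma 3.4, $\Delta_{k_0}\le E$ for some $k_0\le12l+13696\,l^4\theta^2$. For $k\ge k_0+2l$, Lemma 3.5 gives $V_k\le7\sigma$ and (3.4) gives $\eta_k\le\sigma$. Thus $V_k+\eta_k\le2\epsilon$, and Lemma 3.1 excludes a jump. ∎

## 4 Examples

All examples are verified by exact calculation. We specify the features directly, which amounts to using the linear kernel, and we break ties in favor of the smallest index. We begin with the threshold.

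**Theorem 4.1** *For all $q,C,D,\epsilon$ and every $V>\tau$, there is a problem with a complementary point of violation $V$ at which a jump occurs. If $\kappa\ge4\epsilon$, this point can be zero.*

**Proof.** Put $A=(q/2-1)C$. Since $\Gamma(V)>2\epsilon$, the substitution $X=A\rho^2$ in (3.3) shows that some $\rho\in[0,D/2]$ satisfies

$$A\rho^2<V,\qquad V+A\rho(D-\rho)>2\epsilon.\tag{4.1}$$

For $q=2$, take $\rho=0$. Let $c\in(0,C)$ be small. Use the following scalar features and values, with the targets chosen to produce the listed scores.

| Group | Number of points | $\phi_i$ | $\beta_i$ | Score |
|---|---|---|---|---|
| 1 | $q/2$ | $\rho$ | $0$ | $s_i=V$ |
| 2 | $q/2-1$ | $0$ | $C$ | $s_i=0$ |
| 3 | $1$ | $D$ | $c$ | $s_i=0$ |
| 4 | $q/2$ | $0$ | $-2(A+c)/q$ | $s_{i^*}=V/2$ |

The violation is $V$, and $B$ consists of the unstarred indices of groups 1–3. Move groups 2 and 3 to zero, and each variable of group 1 to $2(A+c)/q\in(0,C)$. Then $h=(A+c)\rho-cD$, which tends to $A\rho$ as $c\to0$. The new scores of the three groups are $b\equiv V-h\rho$, $0$, and $-hD$.

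For small $c$, (4.1) gives $b>\max(0,\,2\epsilon-hD)$. So the new point is optimal on $B$. The partner in group 3 lies in $I_{\rm low}$ and has a smaller score than group 1, so the point is not optimal on the pair set.

If $\kappa\ge4\epsilon$, choose instead $\rho>0$ with $\tau<A\rho^2<\min(V,\kappa)$. Then $\rho<D$ and $A\rho D>2\epsilon$. At $a=0$, take three groups:

- $q/2-1$ points with feature $\rho$ and $s_i=V$;
- one point with feature $D$ and $s_i=c$, where $c>0$ is small;
- $q/2$ points with feature $0$ and $s_{i^*}=0$.

The listed indices form $B$. Give them the values $C$, $0$, and $-2A/q$, respectively. Their scores become $V-A\rho^2>0$, $c-A\rho D<-2\epsilon$, and $0$. Thus (2.2) holds on $B$ with the unique multiplier $b=0$, and fails for the partner in the second group. ∎

In particular, for $q\ge4$ no positive threshold depending on $\epsilon$ alone is valid.

The remaining examples start at zero. We construct them for $q=2$ and extend them by the following device. Given a problem, form its *replica* with points $(i,\nu)$, $1\le\nu\le q/2$, numbered lexicographically. Point $(i,\nu)$ has target $z_i$ and feature $(\phi_i,1)$, placed in the $\nu$th of $q/2$ mutually orthogonal spaces.

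**Lemma 4.2** *Run either approach from zero, with base set size two on a problem and size $q$ on its replica. As long as the two points selected in the first run have different features, the second run consists of $q/2$ copies of the first, with the same violations and jumps.*

**Proof.** Suppose that the current iterate consists of copies. The variables in each copy sum to zero, so each score equals its original score. By the tie-breaking rule, $U$ and $L$ are the copies of $i_1$ and $j_1$.

At a copied point, (2.2) holds on the copies of a set exactly when it holds on the original set. So the copied sub-problem solution is optimal, and the jumps agree. It is also the only solution. Indeed, all solutions have the same $w$ by strict convexity in $w$, the features of the selected points are linearly independent, and $\beta$ determines a complementary point. ∎

We also use a change of scale. Multiply the features by $c_1>0$, the targets and $\epsilon$ by $c_2>0$, and $C$ and all variables by $c_2/c_1^2$. This multiplies the scores by $c_2$ and preserves the working sets, the jumps, and $\theta$.

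**Theorem 4.3** *Let $q$ be even, and let $C,D,\epsilon$ satisfy $\theta\ge324$. For the base approach started at zero, there is a problem with $3q$ points and at least $\lfloor\theta/108\rfloor$ jumps. There is also a problem with $5q$ points and a jump at an iteration $k\ge\theta^2/48000$.*

**Proof.** By scaling, assume that $\epsilon=1$, $D=6$, and $C=\theta/36\ge9$.

Given nonzero vectors $g_j$ with $\|g_j\|\le4$ and numbers $c_j$, create two points $j^\pm$ with features $\pm g_j/\sqrt2$ and targets $\mp(c_j+1)$. The features of the replica have norm at most $3$, so $D=6$ is valid. By Lemma 4.2, it suffices to follow the run for $q=2$.

Consider points with $\beta_{j^\pm}=\pm\lambda_j$, where $0\le\lambda_j\le C$, and put

$$\omega=\sum_j\lambda_jg_j,\qquad\rho_j=c_j-\langle g_j,\omega\rangle.$$

The scores of $j^+$, $(j^-)^*$, $j^-$, and $(j^+)^*$ are $\rho_j$, $-\rho_j$, $-\rho_j-2$, and $\rho_j+2$. So the scores in $I_{\rm up}$ are

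$$\rho_j\ \ (\text{if }\lambda_j<C),\qquad-\rho_j\ \ (\text{if }\lambda_j>0),\qquad-\rho_j-2,$$

and those in $I_{\rm low}$ are their negatives.

Suppose that the largest of these is positive, unique, and of the form $\pm\rho_j$. Then $B=\{j^+,(j^-)^*\}$, and the iteration replaces $\lambda_j$ by the projection of $\lambda_j+\rho_j/\|g_j\|^2$ onto $[0,C]$. If afterwards $\rho_j<-2$, the two partners violate (2.2), so the iteration is a jump.

For the first problem, take the scalars $(g_1,g_2,g_3)=(3,1,-1)$ and $c=(6,5,0)$. The run follows this cycle.

| $\omega$ | $(\rho_1,\rho_2,\rho_3)$ | Update | New $\omega$ |
|---|---|---|---|
| $0$ | $(6,5,0)$ | $\lambda_1$ becomes $2/3$ | $2$ |
| $2$ | $(0,3,2)$ | $\lambda_2$ increases by $3$ | $5$ |
| $5$ | $(-9,0,5)$ | $\lambda_1$ returns to $0$ | $3$ |
| $3$ | $(-3,2,3)$ | $\lambda_3$ increases by $3$ | $0$ |

The third step ends with $\rho_1=-3$, so it is a jump. The cycle is completed $\lfloor C/3\rfloor=\lfloor\theta/108\rfloor$ times.

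For the second problem, let $n=\lfloor C^2/74\rfloor\ge1$ and take

$$g_1=(4,0,0),\quad g_2=(1,1,0),\quad g_3=-(3,8,0)/C,\quad g_4=-g_5=(0,0,1),$$

$$c=(0,\ 0,\ 73/C,\ C/n,\ 0).$$

Since $C/n>73/C$, the first $2n$ iterations alternately increase $\lambda_4$ and $\lambda_5$ by $C/n$. Then $\lambda_4=\lambda_5=C$ and $\omega=0$, and the points $4^\pm,5^\pm$ contribute no positive score to $I_{\rm up}$. The run continues as follows.

| $k$ | $\omega$ | $(\rho_1,\rho_2,\rho_3)$ | Update |
|---|---|---|---|
| $2n$ | $(0,0,0)$ | $(0,0,73/C)$ | $\lambda_3$ becomes $C$ |
| $2n+1$ | $(-3,-8,0)$ | $(12,11,0)$ | $\lambda_1$ becomes $3/4$ |
| $2n+2$ | $(0,-8,0)$ | $(0,8,9/C)$ | $\lambda_2$ becomes $4$ |
| $2n+3$ | $(4,-4,0)$ | $(-16,0,53/C)$ | $\lambda_1$ returns to $0$ |

The last step ends with $\omega=(1,-4,0)$ and $\rho_1=-4$. It is therefore a jump, and $2n+3\ge C^2/37\ge\theta^2/48000$. ∎

Theorem 3.6 concerns runs of the base approach. Our last example shows that it has no analogue for runs of the pair approach.

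**Theorem 4.4** *For every even $q$, there is a problem with $9q/2$ points and a positive definite Gaussian kernel matrix on which, starting from zero:*

1. *the base approach reaches an optimal solution in seven iterations;*
2. *the pair approach jumps at every iteration $k\ge4$, has $V_k>2\epsilon$ for all $k$, and converges to a point that is not optimal.*

**Proof.** We first treat $q=2$ with explicit features. Let $\epsilon=1$ and $C=2000$, and let $e_1,\ldots,e_9$ be orthonormal. Take $\phi_i=e_i$ for $i=1,2,3,8,9$, and

$$\phi_4=\frac{e_4-6e_1+7e_3}{C},\quad\phi_5=\frac{e_5}{C},\quad\phi_6=\frac{e_6+13e_1-7e_2-7e_3}{C},\quad\phi_7=\frac{e_7}{C},$$

$$-z=(7,-7,0,5,-5,3,-3,2,-2).$$

These features are linearly independent. Every iterate below satisfies

$$\|w\|\le\sqrt{216}+\sqrt{87}+\sqrt{269}+\sqrt2<50,$$

where the four terms bound the contributions of points 1–3, 4–5, 6–7, and 8–9. Since $\|\phi_i\|<0.01$ for $4\le i\le7$, the scores $s_4,s_{5^*},s_6,s_{7^*}$ stay within $1/2$ of $4,-4,2,-2$. While $\beta_8=\beta_9=0$, we have $s_8=1$ and $s_{9^*}=-1$.

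Both approaches begin with the following four iterations. Each update satisfies (2.2) on the pair set with $b=0$.

| $k$ | $(\beta_1,\beta_2,\beta_3)$ | $(u_1,u_2,u_3)$ | $B$ | Update |
|---|---|---|---|---|
| 0 | $(0,0,0)$ | $(7,-7,0)$ | $\{1,2^*\}$ | $\beta_1=6,\ \beta_2=-6$ |
| 1 | $(6,-6,0)$ | $(1,-1,0)$ | $\{4,5^*\}$ | $\beta_4=C,\ \beta_5=-C$ |
| 2 | $(6,-6,0)$ | $(7,-1,-7)$ | $\{1,3^*\}$ | $\beta_1=12,\ \beta_3=-6$ |
| 3 | $(12,-6,-6)$ | $(1,-1,-1)$ | $\{6,7^*\}$ | $\beta_6=C,\ \beta_7=-C$ |

From here on, as long as $\beta_4,\ldots,\beta_9$ are unchanged, $u_i=-\beta_i$ for $i=1,2,3$. The scores of points 4–9 are at most $1$ on $I_{\rm up}$ and at least $-1$ on $I_{\rm low}$.

Let $\beta_i$ and $\beta_j$ be the smallest and largest of $\beta_1,\beta_2,\beta_3$. If $\beta_i<0<\beta_j$, then

$$s_{i^*}=1-\beta_i>1,\qquad s_j=-1-\beta_j<-1,$$

so $B=\{i^*,j\}$.

The base approach therefore moves from $(12,-6,-6)$ to $(6,0,-6)$ and then to $(0,0,0)$. Next it selects $\{8,9^*\}$ and sets $\beta_8=-\beta_9=1$. Now (2.2) holds for all indices with $b=0$, which proves the first claim.

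The pair approach instead minimizes

$$\tfrac12(\beta_i^2+\beta_j^2)+|\beta_i|+|\beta_j|$$

with $\beta_i+\beta_j$ fixed. By symmetry and strict convexity, it replaces both values by their average. Thus a permutation of $(2\mu,-\mu,-\mu)$ with $\mu\ne0$ becomes a permutation of the same form, with $-\mu/2$ in place of $\mu$. By induction, for all $k\ge4$,

$$\mu_k=6(-1/2)^{k-4},\qquad V_k=2+3|\mu_k|>2.$$

The first four violations also exceed $2$. For $k\ge4$, the unique pair solution changes the sign of one value, which the base sub-problem cannot do. So each of these iterations is a jump. The iterates converge, but points 8 and 9 are never selected. At the limit $s_8-s_{9^*}=2$, so the limit is not optimal.

Lemma 4.2 extends the example to every even $q$, and the features of the replica are still linearly independent.

It remains to obtain a Gaussian kernel. Let $d_{ij}=\|\phi_i-\phi_j\|$. When $\sum_i\beta_i=0$, we have $\|w\|^2=-\frac12\sum_{i,j}\beta_i\beta_jd_{ij}^2$. Hence the objective and the score differences, and therefore both runs, depend on the features only through these distances.

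As $\gamma\to0^+$, the numbers $-\gamma^{-1}\log(1-\gamma d_{ij}^2)$ tend to $d_{ij}^2$. The Gram matrix of the vectors $\phi_i-\phi_1$, $i\ge2$, is positive definite and is a linear function of the squared distances. So for small $\gamma$ these numbers are the squared distances of distinct points $x_i\in\mathbb R^{l-1}$. For the kernel $e^{-\gamma\|x_i-x_j\|^2}$, the squared feature distances are

$$2-2e^{-\gamma\|x_i-x_j\|^2}=2\gamma d_{ij}^2.$$

Replacing $C$ by $C/(2\gamma)$ completes the proof. ∎

## 5 Conclusions and Discussions

The conclusion of the main theorem of Liao et al. (2002) holds with no assumption on the convergence or the limit of the run. The number of jumps and the time of the last one have bounds independent of the targets, the working set size, and the conditioning of the kernel matrix. At fixed problem size, their worst-case growth in $CD^2/\epsilon$ is linear and quadratic, respectively. We have not shown that the powers of $l$ in Theorem 3.6 are optimal, and we have not tried to reduce the constants.

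Theorem 4.4 gives a reason to prefer the base approach beyond its cheaper sub-problems. By stopping variables at zero, it prevents three variables from changing signs forever and keeping all others out of the working set. The example relies on exact arithmetic and on specially chosen data, so it does not show that such failures are common. It does show that a convergence theorem for the pair approach needs an additional assumption or a change in the algorithm.

## References

Collobert, R. and S. Bengio (2001). SVMTorch: Support vector machines for large-scale regression problems. *Journal of Machine Learning Research 1*, 143–160.

Joachims, T. (1998). Making large-scale SVM learning practical. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Keerthi, S. S. and E. G. Gilbert (2002). Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning 46*, 351–360.

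Keerthi, S. S., S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy (2001). Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation 13*, 637–649.

Laskov, P. (2002). Feasible direction decomposition algorithms for training support vector machines. *Machine Learning 46*, 315–349.

Liao, S.-P., H.-T. Lin, and C.-J. Lin (2002). A note on the decomposition methods for support vector regression. *Neural Computation 14*, 1267–1281. Theorem numbers refer to the manuscript version.

Lin, C.-J. (2001). On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks 12*, 1288–1298.

Lin, C.-J. (2002a). Asymptotic convergence of an SMO algorithm without any assumptions. *IEEE Transactions on Neural Networks 13*, 248–250.

Lin, C.-J. (2002b). A formal analysis of stopping criteria of decomposition methods for support vector machines. *IEEE Transactions on Neural Networks 13*, 1045–1052.

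List, N. and H. U. Simon (2009). SVM-optimization and steepest-descent line search. In *Proceedings of the 22nd Conference on Learning Theory*.

Ramesh, A. V., A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She (2023). Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

She, J. and M. Schmidt (2017). Linear convergence and support vector identification of sequential minimal optimization. In *NIPS Workshop on Optimization for Machine Learning*.

Shevade, S. K., S. S. Keerthi, C. Bhattacharyya, and K. R. K. Murthy (2000). Improvements to the SMO algorithm for SVM regression. *IEEE Transactions on Neural Networks 11*, 1188–1193.

Takahashi, N., J. Guo, and T. Nishi (2008). Global convergence of SMO algorithm for support vector regression. *IEEE Transactions on Neural Networks 19*, 971–982.

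Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.
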